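\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{exmp}{Example}[section]
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator*{\avg}{avg}

\title{The rack model under exact repair: limits of the mincut bound at minimum storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When storage nodes are placed in racks, a repair uses cheap bandwidth inside the racks and expensive bandwidth between them. We study both together for MDS codes with $r$ parity nodes on equal racks of $u$ nodes, when all surviving nodes can help and each rack may combine its data before sending it. Let $r=su+t$ with $s\ge1$ and $1\le t<u$. Under functional repair, the tradeoff between the two bandwidths is a segment given by the mincut bound. We show that, with many racks, exact repair cannot attain all of it.

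For linear codes with a growing number of racks, we determine exactly which points of the segment can be approached when $s\ge2$ and $u\le(2s+1)t+1$, and in an explicit range with $s=1$. The threshold is a root of a quadratic equation and can be irrational. We then allow any number of levels, such as nodes, racks and data centers. If $s_0,s_1,\ldots$ are the digits of $r-1$ in the mixed radix of the hierarchy, there are codes in which each helper of level $j$ sends a fraction $1/(s_j+1)$ of a node. When the most expensive levels are minimized first, no code, linear or not, does better, up to an explicit error that is small if each level has many more blocks than a block has nodes. Functional repair needs only $1/\prod_{i\ge j}(s_i+1)$.
\end{abstract}

\section{Introduction}
\label{Intro}

A distributed storage system has to replace the nodes that fail, and regenerating codes \cite{Di} minimize the traffic that this causes. A repair is \emph{exact} if the newcomer obtains the lost data, and \emph{functional} if it only obtains data that keeps the file recoverable. Functional repair is governed by the mincut of an information flow graph. Exact repair is harder in general \cite{ShTr}, \cite{Ti}, but in the basic model it has no additional cost at minimum storage, that is, for MDS codes \cite{Ca}, \cite{YB}.

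In \cite{Ga}, Gast\'on, Pujol and Villanueva introduced the rack model, where bandwidth is cheap inside a rack and expensive between racks. They studied its mincut, and they asked for constructions attaining the optimal bounds and for a treatment of a third cost, between data centers. Later work let each rack combine its data before sending it \cite{Hu}, \cite{Ho}. This reduces the expensive bandwidth, and MDS codes with exact repair attain the reduced value \cite{CB}, \cite{WC}. However, that work treats the traffic in the rack of the failed node as free, so it leaves open whether the two bandwidths can meet their mincut bounds together.

In this paper, we address both questions of \cite{Ga} for MDS codes, with equal racks that may combine their data and with all surviving nodes available as helpers. Let each node store $\alpha$ symbols, let each rack have $u$ nodes, and let there be $r=su+t$ parity nodes, where $s\ge1$ and $1\le t<u$. If each node sends $\beta_c$ symbols and each rack sends $\beta_e$, the mincut tradeoff is the segment
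$$s\beta_e+t\beta_c=\alpha,\qquad \frac{\alpha}{r}\le\beta_c\le\frac{\alpha}{(s+1)t}.$$
We obtain two results.
\begin{itemize}
\item As the number of racks grows, linear codes with exact repair can approach a nontrivial part of this segment, but never all of it. If $s\ge2$ and $u\le(2s+1)t+1$, or if $s=1$ and $t$ is large enough compared with $u$, this part is exactly
$$\beta_c\le\frac{2\alpha}{r+\sqrt{r^2-2s(u-t)(u+t-1)}}$$
(Theorem \ref{theo:1}).
\item With any number of levels, the bandwidths obtained by minimizing the most expensive level first are given by the digits of $r-1$ (Theorem \ref{theo:2}). The lower bound holds for nonlinear codes too, and it has an error term that is small when every level is long compared with the ones below. In particular, with two levels and many racks, minimum expensive bandwidth requires $\beta_c$ to be asymptotically $\alpha/t$, which is $s+1$ times the mincut value, and $\alpha/t$ is enough.
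\end{itemize}

Section \ref{sec:1} reviews the earlier models. Section \ref{sec:2} treats two costs, and Section \ref{sec:3} treats any number of them. The results are compared with the known ones in Section \ref{sec:4}, and Section \ref{sec:5} contains the conclusions.

\section{Previous models}
\label{sec:1}

\subsection{Basic model and rack model}

A uniformly distributed file of $k\alpha$ symbols is stored in $n$ nodes, and node $w$ holds a string $X_w$ of $\alpha$ symbols. The code is \emph{MDS} if any $k$ nodes determine the file. The contents of any $k$ nodes are then independent and uniform. We write $r=n-k$. If all surviving nodes send the same number of symbols to the newcomer, this number is at least $\alpha/r$ \cite{Di}. Minimum storage regenerating (MSR) codes attain it with exact repair \cite{Ca}, \cite{YB}.

In \cite{Ga}, a helper node sends more data when it shares a rack with the newcomer, but all helpers send directly to the newcomer. The functional capacity for equal racks is given in \cite{So}. At minimum storage, such unequal direct downloads can be attained with exact repair by stacking MSR codes \cite{PB}.

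\subsection{Rack-aware model}

In \cite{Hu} and \cite{Ho}, each of the other racks sends one message computed from all its nodes, and only these messages are charged. If $r=su+t$ with $1\le t\le u$, their optimal size is $\alpha/(s+1)$. Chen and Barg \cite{CB} attained it with exact repair for all parameters. Wang and Chen \cite{WC} did so while reading only $\alpha/((s+1)t)$ symbols from each node of the other racks. They also noted the tradeoff between these two quantities, which corresponds to the last inequality in (\ref{eq:cut}) below. Neither paper limits what is sent by the rack of the failed node. It is observed in \cite{Hu2} that the rack-aware codes built there move more data in total than MSR codes.

Intra-rack traffic is bounded in \cite{Pr} by mincuts, in a model where the file is read from whole racks. A gap between exact and functional repair at the minimum storage point appears in \cite{AW}, for a different reason: there, the helpers may be selected according to the history of failures.

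\section{Two-cost model}
\label{sec:2}

The $n=mu$ nodes are placed in $m$ racks of $u$ nodes. Throughout this section,
$$r=su+t,\qquad s\ge1,\qquad 1\le t<u,\qquad m\ge s+2,\qquad \sigma=\sum_{j=t}^{u-1}j=\binom u2-\binom t2 .$$
Two different nodes in the same rack are called \emph{mates}. When a node $v$ fails, each of its mates sends at most $\beta_c$ symbols to the newcomer. Each node in another rack sends at most $\beta_c$ symbols to a relay in its own rack, which computes from them at most $\beta_e$ symbols for the newcomer. There is no other communication, and all functions may depend on $v$. The code is \emph{linear} if the encoding and all repair functions are linear over a finite field $\F$.

Write $x=\beta_c/\alpha$ and $y=\beta_e/\alpha$. For fixed $u$ and $r$, a point $(x,y)$ is \emph{achievable} if it is the limit of the points of a sequence of MDS codes with exact repair and $m\to\infty$. The alphabets and the values of $\alpha$ are arbitrary. The point is \emph{linearly achievable} if these codes can be chosen linear. Both sets of points are closed.

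\subsection{The mincut bound}

If $c$ is concave on $[0,u]$ with $c(0)=0$, and integers $j_R\in[0,u]$ add up to $r$, then
\begin{equation}
\label{eq:pack}
\sum_R c(j_R)\ge s\,c(u)+c(t).
\end{equation}
Indeed, moving a unit from one part to another which is at least as large does not increase the sum. The next result is the usual argument of \cite{Di}, adapted to this model.

\begin{prop}
\label{prop:1}
Functional repair of an MDS code requires
\begin{equation}
\label{eq:cut}
rx\ge1,\qquad (s+1)y\ge1,\qquad sy+tx\ge1 .
\end{equation}
Over a large enough field, these conditions are sufficient for any number of repairs.
\end{prop}

\begin{proof}
The content of the newcomer is independent of any $k-1$ surviving nodes, so the other $r$ must supply $\alpha$ symbols. Taking any $r$ nodes, $r$ nodes inside $s+1$ other racks, and $s$ other racks together with $t$ mates gives (\ref{eq:cut}).

Conversely, start from a linear MDS code and regard all repair coefficients as indeterminates. Fix $k-1$ surviving nodes. The files for which they store zero form a space of dimension $\alpha$, and each of the other $r$ nodes determines such a file. If $j_R$ of these $r$ nodes are in rack $R$, they can send a flow of at least $\sum_R\min(j_R\beta_c,\beta_e)$ to the newcomer. By (\ref{eq:pack}) and (\ref{eq:cut}), this is at least $\alpha$. Routing $\alpha$ coordinates along this flow shows that the determinant for the newcomer and the $k-1$ nodes is a nonzero polynomial. The product of these determinants has degree bounded independently of the earlier repairs, so over a fixed large field it can always be made nonzero.
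\end{proof}

The optimal points of (\ref{eq:cut}) form the \emph{mincut segment}
$$sy+tx=1,\qquad \frac1r\le x\le\frac1{(s+1)t}.$$
Its left end $(1/r,u/r)$ is attained by MSR codes.

\subsection{Non-achievable points}

For $\phi\ge(s+1)t$, define $\psi(\phi)=\sum_{j=t}^{u-1}\max(\phi-j,0)$, which is positive, and let
\begin{equation}
\label{eq:xplus}
x_+=\max_{\phi\ge(s+1)t}\ \min\left(\frac1\phi,\ \frac{\phi-(s+1)t}{s\,\psi(\phi)}\right).
\end{equation}
The function being maximized is continuous, vanishes at $\phi=(s+1)t$ and is at most $1/\phi$. Hence the maximum exists and $x_+<1/((s+1)t)$.

\begin{prop}
\label{prop:2}
If a point $(x,y)$ of the mincut segment is linearly achievable, then $x\le x_+$.
\end{prop}

The idea is to single out a space $P$ of parity checks that is heavily used by the repairs. To save expensive bandwidth, $P$ must have small rank on a typical rack. But a typical rack also has to repair its own nodes with little cheap bandwidth, and this forces the rank to be large. We find $P$ with the principal partition of a supermodular function \cite{Fu}, also known as a Harder--Narasimhan filtration.

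\begin{proof}
Take a sequence of codes as in the definition. The terms $o(1)$ refer to this sequence.

\emph{Notation.} Let $Z$ be the dual code. For a subspace $X\subseteq Z$ and a set of nodes $J$, let $|X|$ be the dimension of $X$, and let $|X|_J$ be the dimension of its projection on $J$, both divided by $\alpha$. By the MDS property, the projection of $Z$ on $J$ is injective if $J$ has at least $r$ nodes, and surjective if it has at most $r$.

Let $\lambda(X)$, $\gamma(X)$ and $\rho(X)$ be the averages of $|X|_J$ over single nodes, over $t$-subsets of racks and over racks, respectively. Projecting on $s$ random racks and $t$ random nodes of another rack gives
\begin{equation}
\label{eq:mds}
|X|\le s\rho(X)+\gamma(X)\le s\rho(X)+t\lambda(X).
\end{equation}
Thus $\epsilon(X)=s\rho(X)+t\lambda(X)-|X|$ is nonnegative.

The $\alpha$ equations which recover node $v$ span a subspace $W_v\subseteq Z$ such that
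$$|W_v|=|W_v|_v=1,\qquad |W_v|_w\le x+o(1),\qquad |W_v|_R\le y+o(1)$$
for all nodes $w\ne v$ and all racks $R\not\ni v$. For a subspace of $W_v$, including or excluding the rack of $v$ changes an average over nodes or racks by $O(1/m)=o(1)$. We use this without further mention.

\emph{Choice of $P$.} For $0\le\theta\le1$, let
$$F_\theta(X)=\avg_v|W_v\cap X|-\theta|X|.$$
This function satisfies $F_\theta(X+X')+F_\theta(X\cap X')\ge F_\theta(X)+F_\theta(X')$. Hence a sum of maximizers is a maximizer, and there is a largest one, $P_\theta$.

Given $X$, let $Q_\theta$ maximize $F_\theta$ among the subspaces of $X$. Since $F_\theta(Q_\theta\cap P_\theta)\le F_\theta(Q_\theta)$, we have $F_\theta(Q_\theta+P_\theta)\ge F_\theta(P_\theta)$, so $Q_\theta\subseteq P_\theta$. The function $\theta\mapsto F_\theta(Q_\theta)$ is continuous and piecewise linear with slope $-|Q_\theta|$. It equals $\avg_v|W_v\cap X|$ at $\theta=0$ and $0$ at $\theta=1$. Therefore
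$$\avg_v|W_v\cap X|=\int_0^1|Q_\theta|\,d\theta\le\int_0^1|X\cap P_\theta|\,d\theta .$$
For $X=Z$ we can take $Q_\theta=P_\theta$, so $\int_0^1|P_\theta|\,d\theta=1$. Taking for $X$ the kernel of the projection on $J$, we obtain $\int_0^1|P_\theta|_J\,d\theta\le\avg_v|W_v|_J$. It follows that
$$\int_0^1\epsilon(P_\theta)\,d\theta\le sy+tx-1+o(1)=o(1).$$
Fix $\theta_0$ with $0<\theta_0<x$. As $\epsilon\ge0$, we can choose $\theta=\theta_0+o(1)$ with $\epsilon(P_\theta)=o(1)$. Write $P=P_\theta$, $F=F_\theta$, $Y_v=W_v\cap P$, and
$$f=\avg_v|Y_v|,\qquad b=\avg_v\rho(Y_v),\qquad a=\avg_{v,w\text{ mates}}|Y_v|_w,\qquad g=\frac{f-sb}{t}.$$
For every $J$,
\begin{equation}
\label{eq:sub}
|W_v+P|_J-|P|_J\le|W_v|_J-|Y_v|_J .
\end{equation}
We now prove four inequalities.

\emph{First inequality.} The space $W_v+P$ projects injectively on $t$ mates of $v$ together with $s$ other racks. Averaging over all choices and using (\ref{eq:sub}),
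$$1+|P|-f\le t(\lambda(P)+x-a)+s(\rho(P)+y-b)+o(1).$$
Since $sy+tx=1$ and $\epsilon(P)=o(1)$, this gives
\begin{equation}
\label{eq:i}
a\le g+o(1).
\end{equation}

\emph{Second inequality.} Take distinct racks $R_1,\ldots,R_s$. Let $Q$ consist of the words of $Z$ whose projection on each $R_i$ lies in the projection of $P$ on $R_i$. By surjectivity, $|Q|=t+\sum_i|P|_{R_i}$. By (\ref{eq:sub}), $|W_v\cap Q|\ge1-\sum_i(|W_v|_{R_i}-|Y_v|_{R_i})$. Averaging $F(Q)\le F(P)$ over the racks gives
$$1-sy+sb\le f+\theta\,(t+s\rho(P)-|P|)+o(1)=f+\theta t\,(1-\lambda(P))+o(1).$$
Since $Y_v$ projects injectively on $v$, we have $\lambda(P)\ge f$. Hence
\begin{equation}
\label{eq:ii}
g\ge x-\theta+\theta f-o(1).
\end{equation}

\emph{Third inequality.} Let $\Delta(X)=F(P)-F(X)$. By supermodularity and the maximality of $F(P)$, we have $\Delta(X\cap X')\le\Delta(X)+\Delta(X')$. Take distinct racks $R_0,\ldots,R_s$, and let $K_i$ be the subspace of $P$ that vanishes on $R_i$. Then $\Delta(K_i)=\avg_v|Y_v|_{R_i}-\theta|P|_{R_i}$. The spaces $K_i$ have zero intersection, so $F(P)\le\sum_i\Delta(K_i)$. Averaging over the racks,
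$$f-\theta|P|\le(s+1)(b-\theta\rho(P)).$$
By (\ref{eq:mds}), $(s+1)b-f\ge\theta(\rho(P)-\gamma(P))$. Multiplying by $s$ and using $sb=f-tg$,
\begin{equation}
\label{eq:iii}
f-(s+1)tg\ge s\theta\,(\rho(P)-\gamma(P)).
\end{equation}

\emph{Fourth inequality.} Let $T$ be a set of $j$ mates of $v$. The words of $Y_v$ that vanish on $T$ project injectively on $v$, so
$$|P|_{T\cup\{v\}}-|P|_T\ge\max\Big(|Y_v|-\sum_{w\in T}|Y_v|_w,\ 0\Big).$$
Averaging over $v$ and $T$, and adding over $j=t,\ldots,u-1$,
\begin{equation}
\label{eq:iv}
\rho(P)-\gamma(P)\ge\sum_{j=t}^{u-1}\max(f-ja,0).
\end{equation}

\emph{Conclusion.} All the quantities are bounded, so we may pass to their limits along a subsequence. By (\ref{eq:ii}), $g>\theta_0f\ge0$, so $\phi=f/g$ satisfies $\theta_0\phi<1$. By (\ref{eq:i}), (\ref{eq:iii}) and (\ref{eq:iv}), we have $\phi\ge(s+1)t$ and $\phi-(s+1)t\ge s\theta_0\psi(\phi)$. Hence $\theta_0\le x_+$. This holds for every $\theta_0<x$.
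\end{proof}

\subsection{Achievable points}

The previous proof suggests how to build a code: the mates should share coordinates of $P$, so that $P$ has small rank on each rack. We share them in pairs, as in the repair-by-transfer codes of \cite{ShTr}, but in the dual code. We also use one tensor factor for each rack, as in \cite{YB} and \cite{CB}. The main point is to show that the code can still be MDS.

\begin{prop}
\label{prop:3}
Let $e\ge0$ be rational, $\omega=u-\sigma e$ and $x=1/(s\omega+t)$. Assume that
\begin{equation}
\label{eq:cond}
e\le x,\qquad ux+\frac{t-1}{2}\,e\le1,\qquad \omega x+\frac{u-1}{2}\,e\le1 .
\end{equation}
Then, for every $m\ge s+2$, there is a linear MDS code with exact repair at the point $(x,\omega x)$ of the mincut segment.
\end{prop}

\begin{proof}
Since $e\le x\le1/u$ and $\sigma<u(u-t)$, we have $t<\omega\le u$. Let $c(j)=j$ on $[0,t]$, and let $c$ be linear on $[t,u]$ with $c(u)=\omega$. Then $c$ is concave and $c(j)\le j$. Choose a positive integer $N$ such that $eN$, $xN$ and $c(0)N,\ldots,c(u)N$ are integers. Let $P$ and $P'$ be spaces over $\F$ with $\dim P=(s\omega+t)N$ and $\dim(P\oplus P')=rN$.

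\emph{One rack.} For a rack $R$, let $L_R=V_0\oplus\bigoplus_{v\in R}V_v$ have dimension $N$, with $\dim V_v=xN$. Give each node $w\in R$ a set $S_w$ of $N^2$ \emph{slots}. For each mate $v$ of $w$, reserve a subset $O_{w,v}\subseteq S_w$ of $xN^2$ slots, disjoint for different $v$. For each pair of mates, identify $eN^2$ slots of $O_{w,v}$ with $eN^2$ slots of $O_{v,w}$.

For $J\subseteq R$ with $j$ nodes, the set $S_J=\bigcup_{w\in J}S_w$ then has $(j-\binom j2e)N^2$ slots. Let $O(v)=S_v\cup\bigcup_{w\ne v}O_{w,v}$, so that $O(v)\cap S_w=O_{w,v}$ for each mate $w$. Let $\iota:\F^{S_R}\to\bigoplus_{w\in R}\F^{S_w}$ copy the value of each slot to the nodes that own it. Define
$$\Phi_R:(P\oplus P')\otimes L_R\longrightarrow\bigoplus_{w\in R}\F^{S_w}$$
to be $\iota\Psi+E\Psi_0$ on $P\otimes L_R$, and an arbitrary linear map $\Psi'$ on $P'\otimes L_R$. Here,
\begin{itemize}
\item $\Psi:P\otimes L_R\to\F^{S_R}$ sends $P\otimes V_v$ into $\F^{O(v)}$ for each $v\in R$;
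\item $\Psi_0$ maps $P\otimes L_R$ to an auxiliary space of dimension $\binom t2eN^2$, and vanishes on $P\otimes V_v$ for each $v\in R$;
\item $E$ maps the auxiliary space to $\bigoplus_w\F^{S_w}$.
\end{itemize}
All matrix entries that are not forced to be zero are free parameters, independent for different racks. For any values of them,
\begin{equation}
\label{eq:rank}
\dim\Phi_R(P\otimes L_R)\le\Big(u-\binom u2e+\binom t2e\Big)N^2=\omega N^2 .
\end{equation}

\emph{The code.} Let $Z=(P\oplus P')\otimes\bigotimes_RL_R$ and $\alpha=N^{m+1}$, so $\dim Z=r\alpha$. For $w\in R$, let $\pi_w:Z\to\F^\alpha$ act as the $w$-component of $\Phi_R$ on $(P\oplus P')\otimes L_R$, and as the identity on the other factors. The code consists of the words $(X_w)$ such that $\sum_w\langle\pi_wz,X_w\rangle=0$ for all $z\in Z$. We require two conditions:
\begin{itemize}
\item[(A)] for each node $v$, in a rack $R$, the $v$-component of $\Phi_R$ is bijective on $P\otimes V_v$;
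\item[(B)] for each set $J$ of $r$ nodes, $(\pi_w)_{w\in J}$ is bijective on $Z$.
\end{itemize}
Condition (B) says that the code is MDS.

\emph{Repair.} For $v\in R$, let $W_v=P\otimes V_v\otimes\bigotimes_{R'\ne R}L_{R'}$. By (A), $\pi_v(W_v)=\F^\alpha$, so the equations in $W_v$ determine $X_v$. For a mate $w$, only the slots $O_{w,v}$ are used, so $\dim\pi_w(W_v)\le x\alpha$. The maps of another rack leave the factor $V_v$ unchanged. Hence $W_v$ has rank at most $N^2\cdot xN\cdot N^{m-2}=x\alpha$ on each of its nodes and, by (\ref{eq:rank}), at most $\omega x\alpha$ on the whole rack.

Each node $w$ sends the inner products of $X_w$ with a basis of $\pi_w(W_v)$. From these, each relay computes the inner products of the content of its rack with a basis of the projection of $W_v$ on that rack. This repairs $v$ with the stated bandwidths.

\emph{Choice of the parameters.} Each instance of (A) or (B) says that a determinant, which is a polynomial in the parameters, is nonzero. Over a large field, it is therefore enough to satisfy the instances one at a time. This is clear for (A), since $\dim(P\otimes V_v)=N^2$ and $S_v\subseteq O(v)$.

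For (B), let $J$ have $j_R$ nodes in rack $R$. By (\ref{eq:pack}), $\sum_Rc(j_R)N\ge\dim P$. Hence there are decompositions $P=\bigoplus_RP_R$ and $P'=\bigoplus_RP'_R$ with $\dim P_R\le c(j_R)N$ and $\dim(P_R\oplus P_R')=j_RN$. Let $\Phi_R$ vanish on the summands of the other racks. If $\Phi_R$, restricted to the nodes of $J\cap R$, is bijective on $(P_R\oplus P'_R)\otimes L_R$ for every $R$, then the map in (B) is block diagonal and bijective. Thus we can work in one rack, and we write $J$ for $J\cap R$ and $j$ for $j_R$.

We claim that the vectors of bases of the spaces $P_R\otimes V_v$, $v\in R$, can be assigned to distinct slots, those of $P_R\otimes V_v$ going to $O(v)\cap S_J$. There are at most $c(j)xN^2$ vectors for each $v$. Let $U\subseteq R$ have $i$ nodes in $J$ and $i'$ outside. The set $\bigcup_{v\in U}O(v)\cap S_J$ is the union of $S_{U\cap J}$ and the disjoint sets $O_{w,v}$ with $w\in J\setminus U$ and $v\in U$. These two parts have $(j-i)ieN^2$ slots in common. By Hall's theorem, it is enough to show that
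\begin{equation}
\label{eq:hall}
i-\binom i2e+(j-i)(i+i')x-(j-i)ie\ \ge\ c(j)(i+i')x .
\end{equation}
The coefficient of $i^2$ on the left is $e/2-x<0$, so we only need to check $i=0$ and $i=j$. For $i=0$, (\ref{eq:hall}) follows from $c(j)\le j$. For $i=j$, it follows from
$$j-\binom j2e\ge c(j)\,ux .$$
This holds for $j\le t$ by the second condition in (\ref{eq:cond}), for $j=u$ by the third one, and for $t\le j\le u$ by concavity. The claim is proved.

Next, $c(j)\le j-\binom j2e+\binom t2e$. This is clear for $j\le t$, and on $[t,u]$ the right side is concave and agrees with $c$ at both ends. As $\dim(P_R\otimes L_R)\le c(j)N^2$, a basis of $P_R\otimes V_0$ can be assigned injectively to the unused slots of $S_J$ and the auxiliary coordinates.

These assignments define $\Psi$ and $\Psi_0$. Distinct slots of $S_J$ give independent vectors of $\bigoplus_{w\in J}\F^{S_w}$, because their supports are disjoint. We choose $E$ on the auxiliary coordinates used, and $\Psi'$ on $P'_R\otimes L_R$, to complete these vectors to a basis. This proves (B).
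\end{proof}

\subsection{The threshold}

\begin{theo}
\label{theo:1}
For all $u$, $s$ and $t$ as above, there is $x_-$ with $1/r<x_-\le x_+<1/((s+1)t)$ such that the points of the mincut segment with $x\le x_-$ are linearly achievable, and those with $x>x_+$ are not. Moreover, assume that
\begin{equation}
\label{eq:range}
s\ge2\ \text{ and }\ u\le(2s+1)t+1,\qquad\text{or}\qquad s=1\ \text{ and }\ 4\sigma\le(t+1)(2u+t-1).
\end{equation}
Then a point of the mincut segment is linearly achievable if and only if
$$x\le x^*=\frac{2}{r+\sqrt{r^2-4s\sigma}}.$$
\end{theo}

\begin{proof}
In Proposition \ref{prop:3}, $x=x(e)=1/(r-s\sigma e)$ increases continuously from $1/r$. The conditions (\ref{eq:cond}) are strict at $e=0$, so they hold for small $e$. Together with Proposition \ref{prop:2}, this proves the first statement.

Assume (\ref{eq:range}). Let $q(\phi)=\phi^2-r\phi+s\sigma$ and $\phi_0=u+(t-1)/2$. Then
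$$\phi_0(r-\phi_0)=\phi_0\Big((s-1)u+\frac{t+1}2\Big)\ge s\sigma .$$
For $s=1$ this is the hypothesis, and for $s\ge2$ it follows from $(s-1)u^2\ge su^2/2\ge s\sigma$. Hence $q(\phi_0)\le0$, the roots of $q$ are real, and the larger one, $\phi^*=1/x^*$, is at least $\phi_0$. When $s=1$ we also have $u\le2t+1$, since otherwise $4\sigma=(u-t)(2u+2t-2)>(t+1)(2u+t-1)$.

Let $0\le e\le x^*$. As $x^*$ is the smaller root of $s\sigma x^2-rx+1$, we have $e\le x(e)\le x(x^*)=x^*$. This gives the first condition in (\ref{eq:cond}), and the second follows from $\phi_0x^*\le1$. For $s\ge2$, both terms of the third condition are at most $1/2$. For $s=1$, it follows from $\omega x=1-tx$ and $u-1\le2t$. Thus all points with $x\le x^*$ are linearly achievable. In particular, $x^*\le x_+$ and $\phi^*>(s+1)t$.

It remains to show that $x_+\le x^*$. Let $\mu=(u+t-1)/2$. In both cases of (\ref{eq:range}), $\mu\le(s+1)t$. Since $\psi(\phi)\ge(u-t)(\phi-\mu)$, for $\phi>(s+1)t$ the second term of the minimum in (\ref{eq:xplus}) is at most
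$$\frac{\phi-(s+1)t}{s(u-t)(\phi-\mu)} .$$
This function is nondecreasing. It equals $1/\phi^*$ at $\phi^*$, because $q(\phi)=\phi(\phi-(s+1)t)-s(u-t)(\phi-\mu)$. Hence the second term is at most $x^*$ for $\phi\le\phi^*$, and the first term is at most $x^*$ for $\phi\ge\phi^*$.
\end{proof}

Condition (\ref{eq:range}) holds, for example, whenever $t=u-1$, whenever $u\le6$ and $s\ge2$, and for any fixed $u$ once $r$ is large.

\begin{exmp}
Let $u=2$ and $r=3$. The mincut segment is $x+y=1$ with $1/3\le x\le1/2$. Taking $e=1/3$ gives codes with $(x,y)=(3/8,5/8)$ for every $m\ge3$. The last linearly achievable point is
$$(x,y)=\left(\frac{3-\sqrt5}{2},\ \frac{\sqrt5-1}{2}\right),$$
where $\beta_e/\beta_c$ is the golden ratio.
\end{exmp}

\section{General model}
\label{sec:3}

We now allow $h\ge2$ costs. The nodes are the \emph{blocks} of level $0$, and a block of level $j+1$ is the union of $m_j$ disjoint blocks of level $j$. A block of level $j$ has $u_j=m_0\cdots m_{j-1}$ nodes, and the whole system is the only block of level $h$. For $h=3$, the blocks of levels $1$ and $2$ are the racks and the data centers. Write
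$$r-1=s_0u_0+s_1u_1+\cdots+s_{h-1}u_{h-1},\qquad 0\le s_j<m_j,$$
and assume that $m_j\ge s_j+2$ for all $j$.

Let $B_j(v)$ be the block of level $j$ that contains $v$. The \emph{helpers of level $j$} of $v$ are the blocks of level $j$ inside $B_{j+1}(v)$ other than $B_j(v)$. When $v$ fails, each of them sends one message of at most $\beta_j$ symbols, which may be any function of its content. For $h=2$ we have $s_1=s$ and $s_0=t-1$, and every code of Section \ref{sec:2} is a code for this model with $\beta_0=\beta_c$ and $\beta_1=\beta_e$.

\subsection{Construction}

The next construction uses the indexing of \cite{YB}, with one coordinate for every block. Its MDS property comes from roots of unity, as in \cite{CB}.

\begin{prop}
\label{prop:4}
There is a linear MDS code with exact repair and $\beta_j=\alpha/(s_j+1)$ for all $j$. Its messages can be computed along the hierarchy, so that a block of level $i$ inside a helper of level $j$ forwards only $\alpha/\prod_{l=i}^j(s_l+1)$ symbols. Under functional repair, $\beta_j=\alpha/\prod_{i\ge j}(s_i+1)$ is possible for all $j$ at once.
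\end{prop}

\begin{proof}
Let $p=\prod_j(s_j+1)$. The $p$ numbers $\sum_je_ju_j$ with $0\le e_j\le s_j$ are distinct and at most $r-1$, so $p\le r$. An \emph{index} $a$ gives a value $a_B\in\{0,\ldots,s_j\}$ to each block $B$ of each level $j<h$. Node $w$ stores one symbol $X_{w,a}$ for each index. Choose a basis $\xi_{B,0},\ldots,\xi_{B,s_j}$ of $\F^{s_j+1}$ for each such block, and a vector $\zeta_w\in\F^{r-p}$ for each node. Let
$$\xi_w(a)=\bigotimes_{j=0}^{h-1}\xi_{B_j(w),\,a_{B_j(w)}}\in\F^p ,$$
and define the code by the equations $\sum_wX_{w,a}\,(\xi_w(a),\zeta_w)=0$ in $\F^r$, one for each $a$.

The code is MDS if, for each $a$, any $r$ of the vectors $(\xi_w(a),\zeta_w)$ are independent. Fix $a$ and a characteristic that does not divide $n$. Label the nodes with the $n$-th roots of unity $z_w$, so that the blocks of level $j$ are the cosets of the subgroup of order $u_j$. Then $z_w^{u_j}$ is constant on each block $B$ of level $j$, and we may set $\xi_{B,a_B}=(1,z_w^{u_j},\ldots,z_w^{s_ju_j})$. The entries of $\xi_w(a)$ become $p$ distinct powers among $1,z_w,\ldots,z_w^{r-1}$. Putting the other powers in $\zeta_w$ gives a Vandermonde matrix. Hence each required determinant is a nonzero polynomial in the entries of the vectors $\xi$ and $\zeta$. Over a large field, all of them, and the determinants of the bases, can be made nonzero together.

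To repair $v$, group the indices into classes of $p$ that differ only at $B_0(v),\ldots,B_{h-1}(v)$. For one class and a block $B$, let $T_B=\sum_{w\in B}\sum_aX_{w,a}\xi_w(a)$, where $a$ runs over the class. The $p$ vectors $\xi_v(a)$ form a basis, so $T_v$ determines the $p$ lost symbols of the class. Moreover, $-T_v$ is the sum of $T_B$ over all helpers $B$. If $B$ has level $i$ and lies in a helper of level $j$, the factors $i,\ldots,j$ of $\xi_w(a)$ are the same in all terms of $T_B$. Hence $T_B$ lies in a fixed space of dimension $p/\prod_{l=i}^j(s_l+1)$. It is also the sum of the vectors $T$ of its sub-blocks. This gives the stated bandwidths.

Finally, for a fixed $a$, the vectors $\xi_w(a)$ of any $r$ nodes span $\F^p$, while those of a block of level $j$ span at most $\prod_{i<j}(s_i+1)$ dimensions. So, if $\beta_j=\alpha/\prod_{i\ge j}(s_i+1)$, the helpers that meet any $r$ surviving nodes have total bandwidth at least $\alpha$. The proof of Proposition \ref{prop:1} then gives functional repair.
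\end{proof}

\subsection{Lower bound}

We show that minimum bandwidth at one level makes some block of that level behave like a separate MDS code, which has to repair itself. The argument can then be repeated inside that block. Entropies are measured in units of $\alpha$ symbols, and the code need not be linear.

A block $B$ is \emph{$(\varrho,\varepsilon)$-isolated} if there are a function $\Omega$ of the file and numbers $\varepsilon',\varepsilon''\ge0$ with $\varepsilon'+\varepsilon''\le\varepsilon$ such that:
\begin{itemize}
\item[(I1)] $H(X_K\mid\Omega)\ge|K|-\varepsilon'$ for every set $K\subseteq B$ of at most $|B|-\varrho$ nodes;
\item[(I2)] for every $v\in B$, the entropy of $X_v$, given $\Omega$ and the messages for $v$ from the helpers inside $B$, is at most $\varepsilon''$.
\end{itemize}
Each node has entropy one. Hence (I1) implies $H(X_K\mid\Omega,X_{K'})\ge|K|-\varepsilon'$ for disjoint $K,K'\subseteq B$ with $|K|+|K'|\le|B|-\varrho$.

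\begin{lemm}
\label{lemm:1}
Let a block $B$ of level $j+1$ be $(s_ju_j+\varrho,\varepsilon)$-isolated, where $1\le\varrho\le u_j$, and let $D=(s_j+1)\beta_j/\alpha-1$. Then $D\ge-\varepsilon$. If $j\ge1$ and $1\le N\le m_j-s_j-1$, then $B$ contains a $(\varrho,\tilde\varepsilon)$-isolated block of level $j$, where
$$\tilde\varepsilon=\varepsilon+\frac{(s_j+1)u_j}{N}+(N-1)\,u_j\,(D+\varepsilon).$$
\end{lemm}

\begin{proof}
Write $s=s_j$ and $u=u_j$. Take $v\in B$ and $s+1$ of its helpers of level $j$, and let $M$ be their messages. Let $G$ consist of $\Omega$ and the contents of all nodes of $B$ other than $v$ and those of these helpers. By (I1), $H(X_v\mid G)\ge1-\varepsilon'$, and by (I2), $H(X_v\mid G,M)\le\varepsilon''$. Therefore
\begin{equation}
\label{eq:align}
0\le H(M\mid G,X_v)=H(M\mid G)-I(M;X_v\mid G)\le D+\varepsilon .
\end{equation}
This proves the first statement. It is an entropy form of the interference alignment property of \cite{ShIA}.

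Choose distinct blocks $R_0,\ldots,R_s,A_1,\ldots,A_N$ of level $j$ in $B$. Let $M_i$ consist of all messages that $R_0,\ldots,R_s$ send for the repairs of the $u$ nodes of $A_i$, and let $M_{<i}=(M_1,\ldots,M_{i-1})$. All these messages are functions of the same $(s+1)u$ nodes. By the chain rule, there is an $i$ with
$$H(M_i\mid M_{<i})\le\frac{(s+1)u}{N}.$$
Let $Y$ be the content of $B$ outside $A_i,R_0,\ldots,R_s$. We show that $A_i$ is isolated by $\tilde\Omega=(\Omega,Y,M_{<i})$.

For $v\in A_i$, each message of level $j$ is either a function of $Y$ or a part of $M_i$. Hence (I2) holds for $A_i$ with $\varepsilon''+(s+1)u/N$.

Now take $v\in A_1\cup\cdots\cup A_{i-1}$, and apply (\ref{eq:align}) to its helpers $A_i,R_1,\ldots,R_s$. In this case, $(G,X_v)=(\Omega,Y,X_{R_0})$. The message of $R_0$ is a function of $X_{R_0}$. Adding over these nodes $v$,
$$H(M_{<i}\mid\Omega,Y,X_{R_0})\le(N-1)u(D+\varepsilon).$$
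Let $K\subseteq A_i$ have at most $u-\varrho$ nodes. Together, $K$, $R_0$ and the nodes of $Y$ number at most $|B|-su-\varrho$. So, by (I1) for $B$,
$$H(X_K\mid\tilde\Omega)\ge H(X_K\mid\Omega,Y,X_{R_0})-H(M_{<i}\mid\Omega,Y,X_{R_0})\ge|K|-\varepsilon'-(N-1)u(D+\varepsilon).$$
This is (I1) for $A_i$, and the two errors add up to at most $\tilde\varepsilon$.
\end{proof}

Define
$$\delta=\sum_{i=1}^{h-1}\frac{(s_i+1)\,u_i\prod_{l=2}^{i}u_l}{m_i-s_i-1},$$
where an empty product is $1$. The $i$-th numerator depends only on $s_i$ and $m_0,\ldots,m_{i-1}$. Thus $\delta$ is small when each $m_i$, $i\ge1$, is large enough in terms of $h$, $s_i$ and $u_i$.

\begin{theo}
\label{theo:2}
The bandwidths $\beta_j=\alpha/(s_j+1)$, $0\le j<h$, are attained together by a linear MDS code with exact repair. Conversely, fix $j$. Every MDS code with exact repair, linear or not, that has $\beta_i\le\alpha/(s_i+1)$ for all $i>j$ satisfies
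$$\beta_j\ge(1-\delta)\,\frac{\alpha}{s_j+1}.$$
\end{theo}

\begin{proof}
The first statement is in Proposition \ref{prop:4}. Let $r_i=1+\sum_{l<i}s_lu_l$, so that $1\le r_i\le u_i$, $r_{i+1}=s_iu_i+r_i$ and $r_h=r$. The whole system is $(r_h,\varepsilon_h)$-isolated with $\varepsilon_h=0$ and constant $\Omega$.

For $i=h-1,\ldots,j+1$, apply Lemma \ref{lemm:1} with $N=m_i-s_i-1$. Since $D\le0$ and $1+(N-1)u_i\le u_{i+1}$, we obtain an $(r_i,\varepsilon_i)$-isolated block of level $i$ with
$$\varepsilon_i\le u_{i+1}\varepsilon_{i+1}+\frac{(s_i+1)u_i}{m_i-s_i-1}.$$
It follows that $\varepsilon_{j+1}\le\delta$. The first statement of the lemma, applied to the isolated block of level $j+1$, gives the bound.
\end{proof}

\begin{coro}
\label{coro:1}
In the model of Section \ref{sec:2}, every MDS code with exact repair and $\beta_e=\alpha/(s+1)$ satisfies
$$\beta_c\ge\frac{\alpha}{t}\left(1-\frac{(s+1)u}{m-s-1}\right).$$
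The point $(x,1/(s+1))$ is achievable if and only if $x\ge1/t$.
\end{coro}

\begin{proof}
The inequality is Theorem \ref{theo:2} with $h=2$. In the code of Proposition \ref{prop:4}, the mates send $\alpha/t$ symbols and the other nodes send $\alpha/((s+1)t)$, so $x=1/t$ is achievable. Conversely, consider a sequence of codes with $m\to\infty$ and $\beta_e/\alpha\to1/(s+1)$. Apply Lemma \ref{lemm:1} with $j=1$ and fixed $N$, and then with $j=0$. In the limit, $tx\ge1-(s+1)u/N$, and $N$ is arbitrary.
\end{proof}

\begin{exmp}
Consider the three costs proposed in \cite{Ga}, with racks of four nodes. Suppose that the redundancy is exactly one data center, one rack and two nodes, that is, $r=u_2+4+2$. Then $s_0=s_1=s_2=1$. Under functional repair, it is enough that each other data center sends $\alpha/2$, each other rack of the same data center sends $\alpha/4$, and each mate sends $\alpha/8$. Under exact repair, minimizing these amounts in this order gives $\alpha/2$ for all three, up to the factor $1-\delta$.
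\end{exmp}

\section{Analysis}
\label{sec:4}

The boundary of the mincut region (\ref{eq:cut}) has three pieces. The half-line $x=1/r$, $y\ge u/r$ is attained by MSR codes. On the half-line $y=1/(s+1)$, the achievable points start at $x=1/t$, by Corollary \ref{coro:1}. On the segment, under (\ref{eq:range}), the linearly achievable points end at $x^*$, by Theorem \ref{theo:1}. Hence, under (\ref{eq:range}), we know exactly which boundary points are linearly achievable. Table \ref{tab:1} gives some values.

\begin{table}[ht]
\centering
\caption{Values of $\beta_c/\alpha$ on the boundary of the mincut region.}
\label{tab:1}
\begin{tabular}{cc|cccc}
$u$ & $r$ & MSR codes & threshold $x^*$ & minimum $\beta_e$, functional & minimum $\beta_e$, exact\\ \hline
2 & 3 & $1/3$ & $2/(3+\sqrt5)$ & $1/2$ & $1$\\
3 & 4 & $1/4$ & $1/3$ & $1/2$ & $1$\\
3 & 5 & $1/5$ & $2/(5+\sqrt{17})$ & $1/4$ & $1/2$\\
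4 & 6 & $1/6$ & $1/5$ & $1/4$ & $1/2$\\
4 & 10 & $1/10$ & $1/(5+\sqrt{15})$ & $1/6$ & $1/2$
\end{tabular}
\end{table}

The rack-aware codes of \cite{CB} and \cite{WC} guarantee the point $(1,1/(s+1))$. Proposition \ref{prop:4} divides the load on the mates by $t$, and Corollary \ref{coro:1} shows that this is asymptotically optimal. For $t=1$, it follows that reading almost the whole rack of the failed node cannot be avoided when $\beta_e$ is minimum and there are many racks, at least for some failures and in the sense that $\beta_c$ must be close to $\alpha$. The gap is not only asymptotic: for $u=2$ and $r=3$, no code attains the right end of the mincut segment once $m\ge11$. Space sharing between MSR codes and the point $(1,1/(s+1))$ meets the segment only at its left end, whereas Proposition \ref{prop:3} gives other points of it.

These bounds concern the load on each link, like the bounds on the bandwidth per helper in \cite{Di} and \cite{Ga}. They do not imply a comparable gap in the total traffic. For $h=2$, the only nodes that exceed the mincut value in Proposition \ref{prop:4} are the $u-1$ mates. Thus the price of exact repair can be confined to the rack of the failed node, but it cannot be removed.

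\section{Conclusions}
\label{sec:5}

When equal racks may combine their data and both kinds of bandwidth are limited, the mincut bound does not describe exact repair with many racks, even at minimum storage. For linear codes in the range (\ref{eq:range}), we have found the point at which it stops being achievable. For any number of costs, and for all codes on sufficiently long hierarchies, we have found, up to the factor $1-\delta$, the bandwidths that result from minimizing the most expensive level first.

Several questions remain open. Outside (\ref{eq:range}), we only bound the threshold from both sides. We do not know whether nonlinear codes can pass $x^*$, although Corollary \ref{coro:1} keeps them away from the right end of the segment. The exact tradeoff between $x^*$ and $1/t$, which lies off the mincut boundary for linear codes, is not determined here. Finally, both constructions use large fields and a node size exponential in the number of racks, and smaller ones would be needed in practice.

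\begin{thebibliography}{99}

\bibitem{Di} A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 9, 2010.

\bibitem{ShTr} N. B. Shah, K. V. Rashmi, P. V. Kumar, and K. Ramchandran, ``Distributed storage codes with repair-by-transfer and non-achievability of interior points on the storage-bandwidth tradeoff,'' arXiv:1011.2361.

\bibitem{Ti} C. Tian, ``Characterizing the rate region of the (4,3,3) exact-repair regenerating codes,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 32, no. 5, 2014.

\bibitem{Ca} V. R. Cadambe, S. A. Jafar, H. Maleki, K. Ramchandran, and C. Suh, ``Asymptotic interference alignment for optimal repair of MDS codes in distributed storage,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 5, 2013.

\bibitem{YB} M. Ye and A. Barg, ``Explicit constructions of high-rate MDS array codes with optimal repair bandwidth,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 4, 2017.

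\bibitem{Ga} B. Gast\'on, J. Pujol, and M. Villanueva, ``A realistic distributed storage system: the rack model,'' arXiv:1302.5657.

\bibitem{Hu} Y. Hu, P. P. C. Lee, and X. Zhang, ``Double regenerating codes for hierarchical data centers,'' in \emph{Proc. IEEE ISIT}, 2016.

\bibitem{Ho} H. Hou, P. P. C. Lee, K. W. Shum, and Y. Hu, ``Rack-aware regenerating codes for data centers,'' arXiv:1802.04031.

\bibitem{CB} Z. Chen and A. Barg, ``Explicit constructions of MSR codes for clustered distributed storage: The rack-aware storage model,'' arXiv:1901.04419.

\bibitem{WC} J. Wang and Z. Chen, ``Rack-aware minimum-storage regenerating codes with optimal access,'' arXiv:2304.08747.

\bibitem{So} J. Sohn, B. Choi, S. W. Yoon, and J. Moon, ``Capacity of clustered distributed storage,'' arXiv:1710.02821.

\bibitem{PB} A. Patra and A. Barg, ``Generalized regenerating codes and node repair on graphs,'' arXiv:2405.11714.

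\bibitem{Hu2} Y. Hu \emph{et al.}, ``Optimal repair layering for erasure-coded data centers: From theory to practice,'' arXiv:1704.03696.

\bibitem{Pr} N. Prakash, V. Abdrashitov, and M. M\'edard, ``The storage vs repair-bandwidth trade-off for clustered storage systems,'' arXiv:1701.04909.

\bibitem{AW} I. Ahmad and C.-C. Wang, ``Locally repairable regenerating codes: Node unavailability and the insufficiency of stationary local repair,'' arXiv:1505.05124.

\bibitem{Fu} S. Fujishige, ``Theory of principal partitions revisited,'' in \emph{Research Trends in Combinatorial Optimization}, Springer, 2009.

\bibitem{ShIA} N. B. Shah, K. V. Rashmi, P. V. Kumar, and K. Ramchandran, ``Interference alignment in regenerating codes for distributed storage: Necessity and code constructions,'' arXiv:1005.1634.

\end{thebibliography}

\end{document}
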